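# Interactive Inverse Reinforcement Learning in Almost Every Cooperative Game

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a learner that must cooperate with an optimally responding expert in a two-agent Markov decision process with $N$ states, where only the expert knows the reward function. Kleine Büning, George and Dimitrakakis (2022) showed that if the learner can induce every transition function, then some commitment reveals the reward up to positive affine transformations. We remove this assumption for almost every game. Even with two actions per agent, the reward is identifiable as soon as the expert's optimal policy depends on the commitment at all. This condition is necessary for all but finitely many normalised rewards. A simple algorithm reaches accuracy $\varepsilon$ in $(N-2)\log_2(1/\varepsilon)$ episodes plus a term independent of $\varepsilon$, and it yields logarithmic regret. We show that the constant $N-2$ and the logarithmic growth are optimal. Under the original assumption, we improve the best known bound of $O(\log(N/\varepsilon))$ episodes to $\log_k(1/\varepsilon)+O(1)$ in expectation, where $k$ is the number of expert actions.

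## 1 Introduction

An assistant that shares an environment with a person changes the choices this person faces. It can therefore learn about her preferences by varying its own behaviour and watching how she adapts. Kleine Büning et al. (2022) formalised this as Interactive Inverse Reinforcement Learning (IRL): a learner commits to a policy, and an expert who knows the joint reward function responds.

Their main theorem (Theorem 2) assumes that

- **(A)** the expert responds optimally, and
- **(B)** the learner's policies can induce every transition function for the expert.

It concludes that some commitment has an optimal response that only positive affine transformations of the true reward can explain. Assumption (B) is restrictive. With $N$ states and $k$ expert actions it requires at least $N^k$ learner actions, one for each vertex of a product of $k$ simplices. Moreover, the revealing commitment is built from the unknown reward. The authors leave problem-dependent upper and lower regret bounds as an open question.

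We show that far less influence is enough. In almost every game, the learner only has to be able to make the expert change her policy. The commitments at which she does so form a curved surface, and a few random points of this surface determine the reward.

**Outline and Contribution.** Section 2 reviews earlier work and Section 3 fixes the model. Section 4 dispenses with (B).

- We define *dispersive* games. They include all games satisfying (B) and almost every game with at least two actions per agent (Theorem 1).
- We characterise the identifiable rewards in these games, up to finitely many exceptions (Theorem 2).
- We give an algorithm with explicit bounds on the number of episodes and on the regret (Theorem 3 and Corollary 1), together with lower bounds (Theorem 4).

Section 5 returns to (B) and determines the leading term in the number of episodes up to a factor $1-2/N$ (Theorem 5). Section 6 discusses limitations. Full proofs are in the appendices.

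## 2 Related Work

**IRL with optimal experts.** Ng and Russell (2000) described the rewards consistent with one optimal policy. Apart from Kleine Büning et al. (2022), the closest work is that of Amin and Singh (2016). Their experimenter can choose arbitrary transitions, as in (B), and identifies the reward to accuracy $\varepsilon$ with $O(\log(N/\varepsilon))$ experiments. For restricted sets of environments they give a greedy method for shrinking the feasible set, but no guarantee that the reward is identified. We use their normalisation of rewards and, in Section 5, their idea of searching in all states in parallel. Amin et al. (2017) need $O(\log(1/\varepsilon))$ demonstrations when the learner may also add rewards of its own.

**IRL with regularised experts.** Cao et al. (2021) and Rolland et al. (2022) study identification from entropy-regularised experts in several environments. Kleine Buening et al. (2024) select environments adaptively, and Villin et al. (2026) prove sample complexity bounds for such selection. Bergerault et al. (2026) treat normal-form Stackelberg games with a regularised follower. A regularised policy reveals numerical differences between action values. Our expert reveals only which action is best.

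**Learning from best responses.** Bisecting between commitments with different responses goes back to Letchford et al. (2009); see also Peng et al. (2019) and Bacchiocchi et al. (2024). These works concern normal-form games, whose response regions are polytopes. Richens and Everitt (2024) use the points at which an optimal decision switches to recover almost every causal model from a *known* utility and a rich class of interventions. Their domain dependence assumption is the analogue of our responsiveness. Our contribution is to show that in a Markov game the switching points determine an unknown reward, in a quantitatively stable way, even for a learner with two actions. Our perturbation model follows the smoothed analysis of Spielman and Teng (2004).

## 3 Setting

A game consists of a set $\mathcal S$ of $N\ge3$ states, action sets $A_1$ and $A_2$ of sizes $m,k\ge2$, a known transition function $\mathcal P(\cdot\mid s,a,b)$ and a discount factor $\gamma\in(0,1)$. The joint reward $r^*\in\mathbb R^N$ is non-constant and unknown to the learner.

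**Interaction.** In each episode the learner chooses a commitment $x\in X=\Delta(A_1)^{\mathcal S}$. The expert then faces the transitions
$$\mathcal P_x(\cdot\mid s,b)=\sum_a x_s(a)\,\mathcal P(\cdot\mid s,a,b).$$
She responds with a policy that is optimal from every state, breaking ties arbitrarily, and the learner observes this policy. This is the full information setting of Kleine Büning et al. (2022).

### 3.1 Preliminaries

A reward is *feasible* if it makes all observed responses optimal. The feasible set always contains
$$\operatorname{Aff}(r^*)=\{\lambda r^*+\mu\mathbf 1:\lambda\ge0,\ \mu\in\mathbb R\}.$$

A *triple* $\tau=(\pi,s,b)$ consists of a deterministic expert policy $\pi$, a state $s$ and an action $b\ne\pi(s)$. Write $\mathcal P_{x,\pi}$ for the transition matrix of the joint policy, and put
$$M(x)=I-\gamma\mathcal P_{x,\pi},\qquad d(x)=\mathcal P_x(\cdot\mid s,\pi(s))-\mathcal P_x(\cdot\mid s,b).$$
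The *normal* $w_\tau(x)$ is defined by
$$M(x)^\top w_\tau(x)=d(x).\tag{1}$$
It lies in $H=\mathbf 1^\perp$, because $M(x)\mathbf 1=(1-\gamma)\mathbf 1$. By Ng and Russell (2000), $\pi$ is optimal for $r$ against $x$ if and only if $w_{(\pi,s,b)}(x)\cdot r\ge0$ for all $s$ and $b\neq\pi(s)$. In that case $\gamma\,w_\tau(x)\cdot r=Q^*_x(s,\pi(s))-Q^*_x(s,b)$.

**Objective and Regret.** For non-constant $r$, let $[r]=(r-\min r)/(\max r-\min r)$. We call $r$ *normalised* if $r=[r]$, and we take $r^*$ to be normalised. For $\varepsilon\in(0,1)$, let $T_\varepsilon$ be the first episode after which all non-constant feasible $r,r'$ satisfy $\|[r]-[r']\|_\infty\le\varepsilon$.

The value of a commitment is the expected discounted reward under an optimal response, starting from a distribution $D$. The regret of an episode is the largest value minus the value of the commitment played. The largest value equals that of an optimal joint policy, so a deterministic commitment attains it.

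All constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute.

## 4 Cooperating with Limited Influence

### 4.1 Dispersive Games

We measure the learner's influence by how widely it can spread the normals. Let $\nu$ be the law of $(1-t)x+tx'$, where $x,x'\in X$ and $t\in[0,1]$ are independent and uniform.

**Definition 1.** Let $\kappa\ge1$ and $\alpha\in(0,1]$. A game is *$(\kappa,\alpha)$-dispersive* if
$$\nu\big(|w_\tau\cdot g|\le\eta,\ |w_\tau\cdot h-c|\le\eta\big)\le\kappa\,\eta^{1+\alpha}$$
for all triples $\tau$, orthonormal $g,h\in H$, $c\in\mathbb R$ and $\eta>0$. It is *dispersive* if this holds for some $\kappa$ and $\alpha$.

The definition does not involve $r^*$. To show that it is mild, define the *$\sigma$-smoothing* of an arbitrary transition function $\mathcal P_0$ as $(1-\sigma)\mathcal P_0+\sigma R$. Here $\sigma\in(0,1]$, and the rows $R(\cdot\mid s,a,b)$ are independent and uniform on $\Delta(\mathcal S)$. Put
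$$\Gamma=\frac{Nmk}{\sigma\gamma(1-\gamma)}.$$

**Theorem 1.**

*(a) With probability at least $1-\delta$, the $\sigma$-smoothing of any $\mathcal P_0$ is $(\kappa,\frac1{2N-1})$-dispersive with $\log\kappa=O(N\log\Gamma+\log\frac1\delta)$. In particular, Lebesgue-almost every game is dispersive.*

*(b) If $\{\mathcal P_x:x\in X\}$ has non-empty interior among all transition functions for the expert, then the game is dispersive. In particular, (B) implies dispersiveness.*

*Proof Sketch.* For fixed $w$, equation (1) is affine in $x$. Hence the map $x\mapsto w_\tau(x)$, restricted to $N-1$ coordinates, is injective wherever its Jacobian is non-zero. We bound a negative moment, of order greater than one, of the largest of these Jacobians. See Appendix A.2. ∎

### 4.2 Learning from Optimal Responses

**Definition 2.** A reward is *responsive* if no expert policy is optimal against every commitment. We write $p=p(r^*)$ for the probability that two independent uniform commitments have no optimal response in common.

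In a dispersive game, $r^*$ is responsive exactly when $p>0$ (Lemma A.2). Our main result is that nothing more is needed.

**Theorem 2.** *In a dispersive game, and hence in almost every game, the following hold.*

*(a) For every responsive $r^*$, there are $N-1$ commitments with optimal, possibly randomised, responses whose feasible set is exactly $\operatorname{Aff}(r^*)$.*

*(b) For all but at most $k^N$ of the normalised rewards $r^*$ that are not responsive, an optimal expert can keep a fixed reward outside $\operatorname{Aff}(r^*)$ feasible, whatever the learner plays.*

Under (B), a single commitment suffices. Without (B), as many as $N-2$ can be necessary (Theorem 4). Some condition on the game is also needed, since (a) fails for the unsmoothed game of Appendix A.6.

**Remark 1.** Responsiveness is typical. Fix $r^*$ and draw the game uniformly, that is, with $\sigma=1$. The responses to the $m$ commitments "always play $a$" are almost surely unique. They are independent and, by symmetry, uniform over the $k^N$ deterministic policies. Thus $r^*$ is responsive with probability at least $1-k^{-N(m-1)}$.

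### 4.3 An Algorithm for Interactive IRL

The following algorithm needs no knowledge of $r^*$, $p$, $\kappa$ or $\alpha$. Almost surely it never meets a tie.

**Algorithm 1** (Interactive IRL via Random Segments)

1. Play one commitment drawn from $\nu$.
2. Draw two independent uniform commitments and play both. Keep the segment between them if the responses differ. Repeat until $N-2$ segments are kept.
3. Repeat the following *sweep*. For each kept segment, play its midpoint and replace the segment by its first half if the responses at the ends of that half differ, and by its second half otherwise.

**Theorem 3.** *In a $(\kappa,\alpha)$-dispersive game, for every responsive $r^*$, Algorithm 1 satisfies*
$$\mathbb E\,T_\varepsilon\le B(\varepsilon):=(N-2)\log_2\frac1\varepsilon+\frac{2N}{p}+O\!\left(\frac N\alpha\log\frac{\kappa k^N}{(1-\gamma)p}\right).$$

In a smoothed game, Theorem 1 bounds the last term by $O(N^3\log\Gamma+N^2\log\frac1{\delta p})$. This holds with probability $1-\delta$ for all responsive rewards at once. The size $\sigma$ of the perturbation enters this term only through its logarithm.

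Let $\mathrm{gap}\ge0$ be the difference in value between the best and the second best deterministic commitment.

**Corollary 1.** *In the setting of Theorem 3, run Algorithm 1 until some deterministic commitment has regret at most $1/T$ under every normalised feasible reward, and play that commitment thereafter. The expected regret over $T$ episodes is at most*
$$1+\frac1{1-\gamma}\,B\!\left(\frac{1-\gamma}2\max\Big\{\mathrm{gap},\frac1T\Big\}\right).$$

The regret thus grows at most logarithmically in $T$, and it is bounded when the best deterministic commitment is unique.

### 4.4 Lower Bounds

**Theorem 4.** *Let $\gamma=\frac12$ and $m=k=2$. There are absolute constants $c,\sigma_0,T_0>0$ and, for each $N\ge7$, a transition function $\mathcal P_0$ and an initial distribution such that the following hold in every $\sigma$-smoothing of $\mathcal P_0$ with $\sigma\le\sigma_0$.*

*(a) There is a non-empty open set of rewards with $p\ge\frac1{20}$, none of which is identified by fewer than $N-2$ observations. Every learner has $\mathbb E\,T_\varepsilon\ge(N-2)\log_2(c/\varepsilon)$ for some reward in this set.*

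*(b) Let $N=7$, let $L\ge2$ be an integer and let $\sigma\le\sigma_0/L^2$. In the worst case over rewards with $p=\Theta(1/L)$, every learner has $\mathbb E\,T_{1/8}\ge cL$ and expected regret at least $c\min\{T,L\}$.*

*(c) Let $N=7$ and $T\ge T_0$. Every learner has expected regret at least $c\log T$ for some reward with $p\ge\frac1{20}$.*

The leading constant in Theorem 3 is therefore optimal. Neither the term $1/p$ nor the term $\log T$ can be removed from the regret bound. For dispersive games, Corollary 1 and Theorem 4 give bounds of the kind that Kleine Büning et al. (2022) asked for.

## 5 Cooperating with Full Influence

Under (B), the learner can pose a separate question in every state. The number of episodes can then be bounded independently of $N$ and $\gamma$.

**Theorem 5.** *Under (B), there is a randomised learner with*
$$\mathbb E\,T_\varepsilon\le\log_k\frac1\varepsilon+O(1)$$
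*for every non-constant $r^*$. Conversely, in every game, every learner has $\mathbb E\,T_\varepsilon\ge(1-\frac2N)\log_k\frac1\varepsilon$ for some reward and some optimal expert.*

The deterministic algorithm of Amin and Singh (2016) spends order $\log N$ experiments on finding the best and worst states, and then runs binary searches. We estimate the scale of the rewards in a constant expected number of episodes, using the sampling idea from randomised parallel selection (Reischuk, 1985). We then run $k$-ary searches.

## 6 Discussion and Future Work

In almost every game, a learner that can change the expert's policy can also learn her whole reward function, at a geometric rate.

Several questions remain. We do not know the optimal dependence on $N$ of the regret or of the additive terms in Theorem 3. We count episodes only, and we have not analysed the cost of computing the stopping rule in Corollary 1. Games with sparse transitions, such as grid worlds, need not be dispersive, although almost all of their perturbations are. Finally, bisection relies on the expert noticing very small differences in value. It would be useful to know how much of Theorem 3 survives when she is only approximately optimal.

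## References

- Amin, K., Jiang, N. and Singh, S. (2017). Repeated inverse reinforcement learning. *NeurIPS*.
- Amin, K. and Singh, S. (2016). Towards resolving unidentifiability in inverse reinforcement learning. arXiv:1601.06569.
- Bacchiocchi, F., Bollini, M., Castiglioni, M., Marchesi, A. and Gatti, N. (2024). The sample complexity of Stackelberg games. arXiv:2405.06977.
- Bergerault, A., Kone, C. and Ramponi, G. (2026). Learning rewards in strategic games. arXiv:2610.21912.
- Cao, H., Cohen, S. and Szpruch, L. (2021). Identifiability in inverse reinforcement learning. *NeurIPS*.
- Kleine Buening, T., Villin, V. and Dimitrakakis, C. (2024). Environment design for inverse reinforcement learning. *ICML*.
- Kleine Büning, T., George, A.-M. and Dimitrakakis, C. (2022). Interactive inverse reinforcement learning for cooperative games. *ICML*.
- Letchford, J., Conitzer, V. and Munagala, K. (2009). Learning and approximating the optimal strategy to commit to. *SAGT*.
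- Ng, A. and Russell, S. (2000). Algorithms for inverse reinforcement learning. *ICML*.
- Peng, B., Shen, W., Tang, P. and Zuo, S. (2019). Learning optimal strategies to commit to. *AAAI*.
- Reischuk, R. (1985). Probabilistic parallel algorithms for sorting and selection. *SIAM Journal on Computing*.
- Richens, J. and Everitt, T. (2024). Robust agents learn causal world models. *ICLR*.
- Rolland, P., Viano, L., Schürhoff, N., Nikolov, B. and Cevher, V. (2022). Identifiability and generalizability from multiple experts in inverse reinforcement learning. *NeurIPS*.
- Spielman, D. and Teng, S.-H. (2004). Smoothed analysis of algorithms. *Journal of the ACM*.
- Villin, V., Freihaut, T., Schlaginhaufen, A., Dimitrakakis, C., Kamgarpour, M. and Ramponi, G. (2026). Inferring transferable rewards via active inverse reinforcement learning. arXiv:2611.03296.

## A Proofs for Section 4

Throughout, $\Lambda=4/(1-\gamma)^2$, and $K=N(k-1)k^N$ is the number of triples. We write $x_t=(1-t)x+tx'$. Let $g^*$ be the projection of $r^*$ onto $H$, scaled to Euclidean length one.

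### A.1 Technical Lemmas

**Lemma A.1.**

*(i) We have $\|w_\tau(x)\|_1\le\Lambda/2$, and $t\mapsto w_\tau(x_t)$ is $\Lambda$-Lipschitz in $\ell_1$.*

*(ii) Let $\pi$ and $\pi'$ be optimal for $r$ against $x_t$ and $x_{t'}$, respectively, and let $b=\pi'(s)\ne\pi(s)$. Then $|w_{(\pi,s,b)}(x_t)\cdot r|\le\Lambda|t-t'|\,\|r\|_\infty$.*

*(iii) If $r$ is normalised and $y$ is non-constant, then $\|[y]-r\|_\infty\le2\|y-r\|_\infty$.*

*Proof.* (i) The matrix $M^{-1}$ is non-negative with row sums $1/(1-\gamma)$, so $\|w\|_1\le2/(1-\gamma)$. The $t$-derivative of each row of $\mathcal P_{x_t}$ has $\ell_1$ norm at most $2$. Differentiating (1) gives
$$\|\dot w\|_1\le\frac{4+2\gamma\|w\|_1}{1-\gamma}\le\Lambda.$$

(ii) Assume $\|r\|_\infty=1$. By the Bellman equation, the two optimal value functions differ by at most $2\gamma|t-t'|/(1-\gamma)^2$. Hence, for each action at $s$, the expected optimal value of the next state changes by at most $\Lambda|t-t'|/2$. The difference of these expectations for $\pi(s)$ and $b$ equals $w_{(\pi,s,b)}(x_t)\cdot r\ge0$ at $t$, and is non-positive at $t'$.

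(iii) Both $|\min y|$ and $|\max y-1|$ are at most $\|y-r\|_\infty$. Moreover, $y-[y]=(\min y)(\mathbf 1-[y])+(\max y-1)[y]$. ∎

**Lemma A.2.** *Let the game be $(\kappa,\alpha)$-dispersive, let $g,h\in H$ be orthonormal, and let $0<\eta\le1$.*

*(i) We have $\nu(\exists\tau:|w_\tau\cdot g|\le\eta)\le K\Lambda\kappa\eta^\alpha$.*

*(ii) For independent uniform $x,x'$,*
$$\mathbb P\big(\exists\tau,\ \exists t\in[0,1]:\ |w_\tau(x_t)\cdot g|\le\eta,\ |w_\tau(x_t)\cdot h|\le\eta\big)\le4K\Lambda\kappa\eta^\alpha.$$

*(iii) Almost every commitment has a unique optimal response, and $r^*$ is responsive if and only if $p>0$.*

*Proof.* (i) Cover the range $[-\Lambda/2,\Lambda/2]$ of $w_\tau\cdot h$ by at most $\Lambda/\eta$ intervals of length $2\eta$. Apply Definition 1 to each, and sum over $\tau$.

(ii) Fix $\tau$. If both inequalities hold at some $t$, then by Lemma A.1(i) they hold with $2\eta$ in place of $\eta$ on a subinterval of $[0,1]$ of length $\eta/\Lambda$. The probability for this $\tau$, multiplied by $\eta/\Lambda$, is therefore at most $\kappa(2\eta)^{1+\alpha}$. Sum over $\tau$.

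(iii) By (i), none of the rational functions $w_\tau\cdot g^*$ vanishes identically on $X$. They are thus all non-zero almost everywhere, which gives uniqueness. It follows that $p=0$ exactly when one deterministic policy is optimal almost everywhere. The set on which a policy is optimal is closed, so such a policy is optimal everywhere. ∎

Now run Algorithm 1 with $p>0$. Each commitment it plays is either drawn from $\nu$ or is a dyadic point of a drawn segment. There are countably many such points, and each has an absolutely continuous law. Hence all responses are almost surely unique. The kept pairs are independent, and each is a uniform pair conditioned on an event of probability $p$.

Let $w_0$ be a normal $w_{(\pi,s,b)}(x)$, where $x$ is the first commitment and $\pi$ its response. Every feasible $r$ satisfies $w_0\cdot r\ge0$. Put $C=4NK\Lambda\kappa/p$.

**Lemma A.3.** *Let $0<\eta\le1$. For $1\le i\le N-2$, let $w_i$ be a normal at some point of the $i$-th kept segment, chosen as a measurable function of the $i$-th kept pair, with $|w_i\cdot g^*|\le\eta$. Then, with probability at least $1-C\eta^\alpha$,*
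$$w_0\cdot g^*>\eta\qquad\text{and}\qquad\|z\|_2\le\frac N\eta\max_{1\le i\le N-2}|w_i\cdot z|\quad\text{for all }z\in\{\mathbf 1,g^*\}^\perp.\tag{2}$$

*Proof.* The space $\{\mathbf 1,g^*\}^\perp$ has dimension $N-2$. For each $i$, choose a unit vector $h_i$ in it that is orthogonal to the $N-3$ vectors $w_j$ with $j\notin\{0,i\}$, as a measurable function of these vectors. Then $h_i$ is independent of the $i$-th pair, and Lemma A.2(ii) gives
$$\mathbb P(|w_i\cdot h_i|\le\eta)\le4K\Lambda\kappa\eta^\alpha/p.$$
Combine these bounds with Lemma A.2(i). With probability at least $1-C\eta^\alpha$, we have $w_0\cdot g^*>\eta$ and $|w_i\cdot h_i|>\eta$ for all $i$. On this event the $h_i$ form a basis of $\{\mathbf 1,g^*\}^\perp$, and
$$z=\sum_i\frac{w_i\cdot z}{w_i\cdot h_i}\,h_i.$$
This proves (2). ∎

### A.2 Proof of Theorem 1

Fix a triple $\tau=(\pi,s,b)$, and write $w=w_\tau$ and $n=N-1$. In this subsection $w_j$ denotes a coordinate of $w$. We identify $H$, and the affine hull of $\Delta(\mathcal S)$, with $\mathbb R^n$ by deleting coordinate $s$. Volumes, densities and determinants refer to these coordinates.

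The map $M^\top$ preserves $H$, and its eigenvalues have modulus at most $2$. Its determinant on $H$ therefore has modulus at most $2^n$. By Lemma A.1(i), the event in Definition 1 has the form $\{w\in E\}$ with
$$\operatorname{vol}(E)\le4\eta^2\Lambda^{n-2}.\tag{3}$$

We also use the following description of $\nu$. Given $t$ and the endpoint of smaller weight, the commitment is uniform on a translate of $\lambda X$ for some $\lambda\ge\frac12$.

**Part (b).** By this description, $\nu$ has bounded density on $X$. The affine map $x\mapsto\mathcal P_x$ has full rank and $X$ is bounded, so $\mathcal P_x$ has bounded density too. With all other rows fixed, $w$ is an affine function of $\mathcal P_x(\cdot\mid s,b)$ whose determinant has modulus at least $2^{-n}$. Integrating over the other rows shows that $w$ has bounded density. By (3), the game is dispersive with $\alpha=1$.

**Part (a).** We proceed in three steps.

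*Step 1: change of variables.* Fix two learner actions $a_1,a_2$. Let $\partial_j$ be the direction in $X$ that moves probability from $a_2$ to $a_1$ in state $j$. Put
$$u_j=\mathcal P(\cdot\mid j,a_1,\pi(j))-\mathcal P(\cdot\mid j,a_2,\pi(j)),\qquad u'=\mathcal P(\cdot\mid s,a_1,b)-\mathcal P(\cdot\mid s,a_2,b).$$
Differentiating (1) gives $M^\top\partial_jw=y_j$, where
$$y_j=\gamma w_ju_j\quad(j\ne s),\qquad y_s=v:=(1+\gamma w_s)u_s-u'.$$
For $j\ne s$, let $J_j=|\det(y_i:i\ne j)|$, and let $J=\max_{j\neq s}J_j$.

Fix $j\ne s$ and a slice of $X$ along the $n$ directions $\partial_i$, $i\ne j$. Suppose that $x$ and $\tilde x=x+\sum_{i\ne j}t_i\partial_i$ have the same normal $w$. The function $d(\cdot)-M(\cdot)^\top w$ is affine and vanishes at both points, so $\sum_{i\ne j}t_iy_i(x)=0$. If $J_j(x)>0$, this forces $\tilde x=x$.

For $\theta>0$, the map $w$ is thus injective on the part of the slice where $J_j\ge\theta$. Its Jacobian there has modulus at least $2^{-n}\theta$. By the area formula, the set $\{w\in E,\ J_j\ge\theta\}$ meets each slice in volume at most $2^n\operatorname{vol}(E)/\theta$.

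In the coordinates $x_i(a)$, $a\ne a_2$, the uniform law on a translate of $\lambda\Delta(A_1)$ has density $(m-1)!/\lambda^{m-1}$. The coordinates other than $x_i(a_1)$ range over a set of volume $\lambda^{m-2}/(m-2)!$. The product of these two numbers is at most $2m$. By Fubini's theorem, a set whose slices have volume at most $V$ has $\nu$-measure at most $(2m)^nV$. Summing over $j$ and applying Markov's inequality with $q=1+1/n$, we obtain
$$\nu(w\in E)\le\frac{n(4m)^n\operatorname{vol}(E)}{\theta}+\theta^q\int J^{-q}\,d\nu.\tag{4}$$

*Step 2: the negative moment.* Let $U$ be the $n\times n$ matrix with columns $u_i$, $i\ne s$, and write $|U|=|\det U|$. Under smoothing these columns are independent.

A unit vector $h\in\mathbb R^n$ has a coordinate of modulus at least $n^{-1/2}$. Slicing the simplex along this coordinate, as above, gives $\mathbb P(|u_i\cdot h|\le t)\le2n^{3/2}t/\sigma$. Hence $\mathbb E|u_i\cdot h|^{-1/2}\le2(2n^{3/2}/\sigma)^{1/2}$. Now $|U|$ is the product of the distances from each column to the span of the preceding ones. Each distance is at least $|u_i\cdot h|$ for a unit vector $h$ determined by the preceding columns. Therefore
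$$\mathbb E\,|U|^{-1/2}\le\Gamma^{O(N)}.\tag{5}$$

In particular, $U$ is almost surely invertible. Put $z=U^{-1}v$. By Cramer's rule,
$$J_j=\gamma^{n-1}\,|U|\,|z_j|\prod_{i\ne s,j}|w_i|.$$
Since $J$ is at least the geometric mean of the $n$ numbers $J_j$,
$$\Big(\frac{|U|}{J}\Big)^q\le\gamma^{-n}\prod_{j\ne s}|z_j|^{-e}\,|w_j|^{-(1-1/n^2)},\qquad e=\frac{n+1}{n^2}\le\frac34.\tag{6}$$

Fix $x$, and condition on all rows of $\mathcal P$ except the rows $\mathcal P(\cdot\mid s,a,b)$, $a\in A_1$. This fixes $M$, $U$ and $u_s$. Each remaining row has density at most $n!/\sigma^n$. Choose $a$ with $x_s(a)\ge1/m$. If $a\in\{a_1,a_2\}$, leave the rows of $a_1$ and $a_2$ random. Otherwise leave those of $a$ and $a_1$ random. Condition on the rest.

The affine map from these two rows to $(\mathcal P_x(\cdot\mid s,b),u')$ has determinant of modulus at least $m^{-n}$. The further map to $(w,v)$ is affine and block triangular, with determinant of modulus at least $2^{-n}$. So $(w,v)$ has conditional density at most $(2m)^n(n!/\sigma^n)^2$. It takes values in $[-\Lambda,\Lambda]^{2n}$.

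We integrate the right-hand side of (6) over this cube. The factors in $w$ contribute at most $(2n^2\Lambda)^n$. For the factors in $z$, tile $\mathbb R^n$ by the unit cubes of the integer lattice. The integral of $\prod_j|z_j|^{-e}$ over one tile is at most $4^n$. The entries of $U$ lie in $[-1,1]$, so every tile that meets $U^{-1}[-\Lambda,\Lambda]^n$ is contained in $U^{-1}[-\Lambda-n,\Lambda+n]^n$. There are thus at most $(2\Lambda+2n)^n/|U|$ such tiles. As $dv=|U|\,dz$,
$$\int_{[-\Lambda,\Lambda]^n}\prod_j|z_j|^{-e}\,dv\le4^n(2\Lambda+2n)^n.$$
These bounds are uniform in $x$, so
$$\mathbb E\Big[|U|^q\int J^{-q}\,d\nu\Big]\le\Gamma^{O(N)}.\tag{7}$$

*Step 3: conclusion.* Apply Markov's inequality to (5) and (7) for each of the $K\le\Gamma^{O(N)}$ triples. Since $q\le3/2$, with probability at least $1-\delta$ all triples satisfy
$$\int J^{-q}\,d\nu\le\Gamma^{O(N)}\delta^{-4}.$$
This event does not depend on $E$. On it, insert (3) into (4) and take $\theta=\eta^{2/(q+1)}$. We get
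$$\nu(w\in E)\le\Gamma^{O(N)}\delta^{-4}\,\eta^{2q/(q+1)},\qquad\frac{2q}{q+1}=1+\frac1{2N-1}.$$
Taking $\sigma=1$ and letting $\delta\to0$ proves the claim about almost every game. ∎

### A.3 Proof of Theorem 2

(a) Run Algorithm 1 forever. The $i$-th segment shrinks to a point $x^{(i)}$. Some pair of distinct deterministic policies occurs at its ends infinitely often, so both are optimal against $x^{(i)}$. Hence there is a triple $\tau=(\pi,s,b)$ such that $\pi$ is optimal against $x^{(i)}$ and $w_\tau(x^{(i)})\cdot g^*=0$. Take the first such triple in a fixed order, and call its normal $w_i$. By Lemma A.3 with $\eta$ small, there is an outcome for which (2) holds. Fix it.

Let the response to $x^{(i)}$ follow $\pi$, except that it mixes $\pi(s)$ and $b$ equally in state $s$. This response is optimal for $r^*$. An optimal randomised policy uses only actions that maximise $Q^*$, so every reward $r$ that makes this response optimal has $w_i\cdot r=0$.

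By (2), these $N-2$ observations force $r=\lambda g^*+\mu\mathbf 1$. The first observation of the algorithm gives $w_0\cdot r\ge0$, and hence $\lambda\ge0$.

(b) For a deterministic policy $\pi$, let $\mathcal K_\pi$ be the set of rewards for which $\pi$ is optimal against every commitment. If $r^*$ is not responsive, then $\operatorname{Aff}(r^*)\subseteq\mathcal K_\pi$ for some $\pi$. An expert who always plays $\pi$ keeps all of $\mathcal K_\pi$ feasible. For each of the $k^N$ policies $\pi$, at most one normalised $r^*$ has $\operatorname{Aff}(r^*)=\mathcal K_\pi$. ∎

### A.4 Proof of Theorem 3

Steps 1 and 2 of the algorithm take $1+2(N-2)/p\le2N/p$ episodes in expectation. Fix $\eta\in(0,1]$ and set
$$\ell=\Big\lceil\log_2\frac{16N^2\Lambda^2}{\eta^2\varepsilon}\Big\rceil,\qquad\beta=\Lambda2^{-\ell}\le\eta.$$
We show that $\ell$ sweeps suffice with probability at least $1-C\eta^\alpha$.

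After $\ell$ sweeps, apply Lemma A.1(ii) to the ends of the $i$-th segment, using the first state in which their responses differ. This gives a normal $w_i$ with $|w_i\cdot r|\le\beta\|r\|_\infty$ for every feasible $r$, including $g^*$. By Lemma A.3, (2) holds with the stated probability. Assume that it does.

Let $r$ be feasible and non-constant. After a positive affine transformation, $\|r\|_2=1$ and $r=\lambda g^*+z$ with $z\perp\mathbf 1,g^*$. Then $|w_i\cdot z|\le2\beta$ for $i\geq 1$, so
$$\|z\|_2\le\frac{2N\beta}\eta\le\frac{\eta\varepsilon}{8N\Lambda}.$$
In particular $|\lambda|>\frac12$. If $\lambda$ were negative, we would have $w_0\cdot r<-\eta/2+\Lambda\|z\|_2/2<0$, contradicting feasibility. Thus $\lambda>\frac12$.

Since $g^*$ is a unit vector in $H$, we have $\max g^*-\min g^*\ge N^{-1/2}$. Some positive affine transformation of $r$ is therefore within $2\sqrt N\|z\|_2$ of $r^*$ in $\ell_\infty$. By Lemma A.1(iii),
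$$\|[r]-r^*\|_\infty\le4\sqrt N\|z\|_2\le\varepsilon/2.$$
So $\ell$ sweeps suffice.

Now take $\eta=(2^{-j}/C)^{1/\alpha}$ for $j=0,1,\dots$. The number of sweeps needed exceeds
$$\log_2\frac1\varepsilon+\log_2(32N^2\Lambda^2)+\frac2\alpha(\log_2C+j)$$
with probability at most $2^{-j}$. Its expectation is therefore at most $\log_2(1/\varepsilon)+O(\alpha^{-1}\log C)$. Each sweep takes $N-2$ episodes, and $\log C=O\big(\log\frac{\kappa k^N}{(1-\gamma)p}\big)$. ∎

### A.5 Proof of Corollary 1

Let $\varepsilon=\frac{1-\gamma}2\max\{\mathrm{gap},1/T\}$, and let $x^*$ be a best deterministic commitment for $r^*$. After $T_\varepsilon$ episodes, replacing $r^*$ by any normalised feasible reward changes the value of each commitment by at most $\varepsilon/(1-\gamma)$.

If $\mathrm{gap}\ge1/T$, then $x^*$ remains optimal under all these rewards. Otherwise its regret under each of them is at most $1/T$. Exploration thus stops by episode $T_\varepsilon$. Each exploring episode costs at most $1/(1-\gamma)$, and the remaining episodes cost at most $1$ in total. ∎

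### A.6 Proof of Theorem 4

**The game.** The states are $s_E,s_L,s_\bot$ and $1,\dots,N-3$. The distribution $D$ is uniform on $\{s_E,s_L\}$. The transition function $\mathcal P_0$ is deterministic, with the following successors.

| state | $(a_1,b_1)$ | $(a_2,b_1)$ | $(a_1,b_2)$ | $(a_2,b_2)$ |
|---|---|---|---|---|
| $s_E$ | $s_E$ | $1$ | $2$ | $3$ |
| $s_L$ | $4$ | $s_L$ | $s_\bot$ | $s_\bot$ |
| $s_\bot$ | $1$ | $1$ | $s_\bot$ | $s_\bot$ |
| $i$ | $i$ | $i$ | $s_\bot$ | $s_\bot$ |

We use rewards from the box given by $r(s_\bot)\in[-13,-11]$ and $|r(s)|\le3$ for $s\ne s_\bot$. Normalising them changes regrets by a constant factor only. Smoothing changes the value of every joint policy, under any reward $r$, by at most $4\sigma\|r\|_\infty$.

Under $\mathcal P_0$ and any commitment, the expert's optimal value is at most $-8$ in $s_\bot$ and at least $-6$ elsewhere. So $b_1$ beats $b_2$ by a constant margin in every state except $s_E$. This persists after smoothing if $\sigma_0$ is small. Only two deterministic responses can therefore occur: $\pi_1$ and $\pi_2$, which play $b_1$ and $b_2$ in $s_E$, respectively. The set of optimal responses is determined by the sign of
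$$G(x,r)=V_{x,\pi_1}(s_E)-V_{x,\pi_2}(s_E),$$
which is linear in $r$. For the bounds on learners, the expert breaks ties in favour of $\pi_1$.

Write $t=x_{s_E}(a_1)$ and $f(t)=2(1-t)/(2-t)$. Under $\mathcal P_0$, when $r(s_E)=r(s_L)=0$,
$$V_{x,\pi_1}(s_E)=f(t)\,r(1),\qquad V_{x,\pi_2}(s_E)=t\,r(2)+(1-t)\,r(3).$$
The value in $s_L$ is $\psi\,r(4)$, where $\psi$ increases from $0$ to $1$ with $x_{s_L}(a_1)$. Note that $G$ does not depend on $r(4)$ under $\mathcal P_0$. Without smoothing, this coordinate cannot be identified.

Unless stated otherwise, $r(1)=1$, $r(s_\bot)=-12$, and unspecified rewards are zero. Each bound on learners averages over rewards, so we may fix the learner's randomness.

**Part (a).** Take a small cube, of absolute radius, around the reward with $r(2)=r(3)=\frac12$. We have $f(\frac14)=\frac67$ and $f(\frac9{10})=\frac2{11}$. Throughout the cube, the response is therefore $\pi_1$ for $t\le\frac14$ and $\pi_2$ for $t\ge\frac9{10}$. This gives $p\ge\frac1{20}$.

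After $j$ observations, every $r$ in the box with $G(x,r)=G(x,r^*)$ for all observed $x$ is feasible. These rewards form a set of dimension at least $N-j$, whereas $\operatorname{Aff}(r^*)$ has dimension $2$. Identification thus requires $j\ge N-2$.

Now vary the $N-2$ coordinates other than $r(1)$ and $r(s_\bot)$ on a grid. This gives at least $(c/\varepsilon)^{N-2}$ rewards in the cube whose normalisations are pairwise more than $\varepsilon$ apart. No two of them are both feasible at time $T_\varepsilon$. If $T_\varepsilon$ is finite for all of them, their response sequences up to that time form a binary prefix code. By Kraft's inequality, its average length is at least $(N-2)\log_2(c/\varepsilon)$.

**Part (b).** For $1\le i\le L$, let $I_i=(\frac{i-1}L,\frac iL)$, with centre $t_i$. Let $\ell_i$ be the affine function that agrees with $f$ at $t_i\pm\frac1{4L}$. Set $r(2)=\ell_i(1)$, $r(3)=\ell_i(0)$ and $r(4)=\pm1$. These rewards lie in the box because $|f'|\le2$.

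Since $f''\le-\frac12$, the error formula for linear interpolation gives
$$f-\ell_i\le-\frac3{64L^2}\ \text{ outside }I_i,\qquad f-\ell_i\ge\frac3{256L^2}\ \text{ within }\frac1{8L}\text{ of }t_i.$$
For $\sigma\le\sigma_0/L^2$, the response is therefore $\pi_2$ outside $I_i$ and $\pi_1$ within $\frac1{8L}$ of $t_i$. Hence $p=\Theta(1/L)$.

Draw $i$ and the sign of $r(4)$ uniformly. Consider the first $\lfloor L/2\rfloor$ commitments that the learner plays when every response is $\pi_2$. With probability at least $\frac12$, none of them has $t\in I_i$. The runs under the two signs then coincide during these episodes.

The two normalised rewards differ by at least $\frac2{15}>\frac18$, so $T_{1/8}>\lfloor L/2\rfloor$. In each of these episodes, the regrets under the two signs sum to at least $\frac12((1-\psi)+\psi)-O(\sigma)\ge\frac14$. Both claims follow.

**Part (c).** Let $r_{\theta,\rho}$ have $r(2)=r(3)=\theta\in[\frac13,\frac23]$ and $r(4)=\rho\in[-2,2]$. As in (a), $p\ge\frac1{20}$. Call a commitment *costly* if $t>\frac14$. A costly commitment has regret at least $\frac1{14}-O(\sigma)\ge\frac1{20}$. Every other commitment receives the response $\pi_1$.

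Let $\Phi(\theta,\rho)$ be the optimal joint value. It is the maximum of $4^7$ affine functions, one for each deterministic joint policy. Under $\mathcal P_0$ it equals $\frac12(1+\max\{\rho,0\})$. After smoothing we still have
$$\Phi(\theta,1)+\Phi(\theta,-1)-2\Phi(\theta,0)\ge\tfrac14.$$
So the slope of $\Phi(\theta,\cdot)$ jumps by at least $c_0=4^{-8}$ at some point $\rho_0(\theta)\in(-1,1)$.

By the pigeonhole principle, the same two joint policies form such a kink for all $\theta$ in a set $F$ of measure at least $4^{-14}/3$. On $F$ we may thus take $\rho_0$ to be affine, with slope at most $2/c_0$ in modulus.

Draw $\theta$ uniformly from $F$. Put $\delta=T^{-1/2}$ and $r^\pm=r_{\theta,\rho_0(\theta)\pm\delta}$. The value of a joint policy is linear in the reward. Hence, if a commitment receives the same response under $r^+$ and $r^-$, its two regrets sum to at least
$$\Phi(\theta,\rho_0+\delta)+\Phi(\theta,\rho_0-\delta)-2\Phi(\theta,\rho_0)\ge c_0\delta.\tag{8}$$

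For fixed $x$, the coefficients of $\theta$ and $\rho$ in $G(x,r_{\theta,\rho})$ are $-1+O(\sigma)$ and $O(\sigma)$. For small $\sigma_0$, the affine function $\theta\mapsto G(x,r_{\theta,\rho_0(\theta)})$ has slope at most $-\frac12$. The responses under $r^\pm$ can differ only where its modulus is at most $\delta$. This happens on a set of $\theta$ of measure at most $4\delta$.

Let $j=\lfloor\frac14\log_2T\rfloor$. The learner's decision tree is binary and branches only at costly commitments. Its first $j$ costly commitments therefore come from a fixed list of fewer than $2^j$ commitments. For $T\ge T_0$, the number $4\delta2^j$ is at most half the measure of $F$. So with probability at least $\frac12$, no commitment on the list distinguishes $r^+$ from $r^-$.

On this event there are two cases. If both runs contain $j$ costly commitments, each has regret at least $j/20$. Otherwise the runs coincide for all $T$ episodes, and by (8) their regrets sum to at least $c_0\sqrt T$. Averaging over $\theta$ and the sign proves the claim. ∎

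## B Proofs for Section 5

### B.1 Proof of Theorem 5

Label the states $1,\dots,N$.

**Questions.** Take any vectors $\varphi_{s,b}\in H$. For small $\rho>0$, (B) lets the learner induce
$$\mathcal P_x(\cdot\mid s,b)=\tfrac1N\mathbf 1+\rho\,\varphi_{s,b}.$$
Kleine Büning et al. (2022) also perturb the uniform kernel in this way. The expert chooses an action that maximises $\varphi_{s,b}\cdot V^*$, and the Bellman equation reads
$$V^*(s)=r(s)+\tfrac\gamma N\mathbf 1\cdot V^*+\gamma\rho\max_b\varphi_{s,b}\cdot V^*.$$
For normalised $r$ we have $\|V^*\|_\infty\le1/(1-\gamma)$. So $\varphi_{s,b}\cdot V^*\to\varphi_{s,b}\cdot r$ as $\rho\to0$, uniformly in $r$.

One episode thus answers $N$ questions of the form "which of these $k$ vectors in $H$ has the largest inner product with $r$?". The answers are correct up to a tolerance that the learner may choose freely. If the response is randomised, we read off any action in its support. The deterministic estimates below hold for every normalised $r$ that is consistent with the answers.

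**Step 1: signs.** In one episode, ask for the sign $\xi_j\in\{\pm1\}$ of $r(j)-r(1)$ for all $j$. Put
$$Z=\sum_j\xi_j(r(j)-r(1)),\qquad y_j=\frac{\xi_j(r(j)-r(1))}Z,\qquad y^*=\max_jy_j,\qquad\zeta=\frac\varepsilon{100N}.$$
We have $\sum_j|r(j)-r(1)|\ge1$ and $\max_j|r(j)-r(1)|\in[\frac12,1]$. With a small enough tolerance, it follows that $Z\in[\frac12,N]$, $Zy^*\in[\frac12,1]$ and $y_j\ge-\zeta$. In particular $y^*\in[\frac1{2N},2]$.

For any threshold $\theta$, the quantity $Z(y_j-\theta)$ is a known linear function of $r$ that vanishes on constants. One question can therefore compare $y_j$ with $\theta$, with error at most $\zeta$.

**Step 2: scale.** Let $L=\lceil\log_2N\rceil+6$. To *rate* state $j$, compare $y_j$ with the $L$ thresholds $2^i/(8N)$, $0\le i<L$. The largest of these is at least $4$. The rating $\bar y_j$ is twice the smallest threshold reported to exceed $y_j$, so $y_j\le\bar y_j$. Moreover, either $\bar y_j=\frac1{4N}$ or $\bar y_j/4\le y_j+\zeta\le2y^*$. In both cases $\bar y_j\le8y^*$.

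The learner now proceeds as follows.

1. Sample each state independently with probability $1/L$, and rate the sampled states. Let $Y$ be the maximum of $\frac1{4N}$ and these ratings.
2. In one episode, compare every $y_j$ with $2Y$. Flag the states reported to be larger.
3. Rate the flagged states. Let $Y'$ be the maximum of $3Y$ and these ratings.

Unflagged states have $y_j\le3Y$. Hence $y^*\le Y'\le24y^*$, and $ZY'\le24$.

A flagged state has $y_j>Y$, so it strictly exceeds every sampled state. Order the states by decreasing $y_j$ under the true reward. The expected number of states before the first sampled one is at most $L$. So at most $L$ states are flagged in expectation, and Step 2 takes at most $2+1+(1+L^2/N)=O(1)$ episodes in expectation.

**Step 3: search.** For thresholds $\theta_1<\dots<\theta_{k-1}$, offer $k$ options, where option $b$ has value $Z\sum_{i<b}(y_j-\theta_i)$. Comparing the chosen option with its neighbours shows that $\theta_{b-1}-\zeta\le y_j\le\theta_b+\zeta$, where $\theta_0=-\infty$ and $\theta_k=\infty$. The learner can thus run a $k$-ary search on $[0,Y']$ for all $j$ in parallel.

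After $\ell=\lceil\log_k(100/\varepsilon)\rceil$ episodes, it has estimates with $|\hat y_j-y_j|\le Y'k^{-\ell}+\zeta$. Put $\hat r(j)=\xi_j\hat y_j$. Then
$$|r(1)+Z\hat r(j)-r(j)|\le24k^{-\ell}+N\zeta\le\varepsilon/4.$$
By Lemma A.1(iii), every normalised feasible $r$ is within $\varepsilon/2$ of $[\hat r]$. This proves the upper bound.

**Lower bound.** Fix $r(1)=0$ and $r(2)=1$. Let each other coordinate range over $\lceil1/\varepsilon\rceil$ equally spaced points of $[0,1]$, including the endpoints. This gives at least $\varepsilon^{-(N-2)}$ normalised rewards that are pairwise more than $\varepsilon$ apart.

Let the expert break ties by a fixed deterministic rule, and fix the learner's randomness. As in the proof of Theorem 4(a), the response sequences up to time $T_\varepsilon$ form a prefix code, now over an alphabet of size $k^N$. Its average length is at least
$$\frac{(N-2)\log(1/\varepsilon)}{N\log k}=\Big(1-\frac2N\Big)\log_k\frac1\varepsilon.\qquad∎$$
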